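\documentclass{svproc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\mainmatter
\title{Infinite-frequency modes in the relay model of a driven neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Infinite-frequency modes in the relay model of a driven neuron}
\institute{}
\maketitle

\begin{abstract}
The relay Hutchinson model of a neuron with a subthreshold input reduces to the equation $\dot x=-\sign x(t-1)+g(t,x)$. We assume that $g$ is Lipschitz and $\sup|g|<1$. When $g$ does not depend on $t$, the zeros of every nontrivial solution are known to become isolated in finite time. We show that an arbitrarily weak periodic input can destroy this property, and we find all periodic inputs that do so. With sliding along $x=0$ allowed, a nontrivial solution with infinitely many zeros on every delay interval exists if and only if the mean of $g(t+k,0)\,g(t+k+1,0)$ over $k=0,1,\ldots$ depends on $t$. The same criterion holds almost surely for stationary ergodic inputs. For periodic inputs with analytic $g(t,0)$ it holds without sliding. If the sums defining this mean are uniformly Lipschitz, the zeros become isolated within time $O(\delta^{-2})$, where $\delta$ is the length of a zero-free interval of the initial function. The exponent is sharp.
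\end{abstract}

\section{Introduction}

The generalized Hutchinson equation of Kolesov, Mishchenko and Rozov \cite{KMR} has the relay counterpart
\begin{equation}\label{hutch}
\dot u=\lambda F(u(t-1))u,\qquad
F(u)\stackrel{\rm def}{=}\begin{cases}1,&0<u\le1,\\-a,&u>1,\end{cases}
\end{equation}
where $a,\lambda>0$. It describes the membrane potential $u>0$ of one nerve cell. In the variable $x=\lambda^{-1}\ln u$ it reads $\dot x=R(x(t-1))$, with $R(x)=1$ for $x\le0$ and $R(x)=-a$ for $x>0$. This equation has a stable cycle $x_*$ of period $(a+1)^2/a$.

Preobrazhenskaia and Preobrazhenskii \cite{PP} described the solutions whose initial functions have at most two zeros. They found among them an unstable cycle with a period shorter than the delay, and asked what happens for an arbitrary number of zeros. We study the extreme case of this question, in which the zeros are infinite in number. Since (\ref{hutch}) serves as an element of networks, where one cell drives another (see, for example, \cite{PZ}), we include an input:
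\begin{equation}\label{driven}
\dot x=R(x(t-1))+I(t,x).
\end{equation}
The input is Lipschitz and subthreshold, that is, its values lie in a compact subset of $(-1,a)$. Replacing $x$ by $(1+a)x/2$ gives
\begin{equation}\label{eq}
\dot x=-\sign x(t-1)+g(t,x),
\end{equation}
where $g=(1-a+2I)/(1+a)$. Throughout, $g$ belongs to the class $\mathcal G$ of functions on $\mathbb R^2$ such that
$$
|g|\le p,\qquad |g(t,x)-g(t',x')|\le L(|t-t'|+|x-x'|),
$$
with fixed $p<1$ and $L$.

A \emph{solution} of (\ref{eq}) is a continuous function on $[-1,\infty)$ that is locally absolutely continuous for $t\ge0$ and satisfies $\dot x=-\sigma(t-1)+g(t,x)$ for almost all $t>0$. Here $\sigma$ is any measurable function with $|\sigma|\le1$ and $\sigma x=|x|$. This covers every convention for $\sign0$ and permits sliding along $x=0$. A solution is \emph{nontrivial} if $x\not\equiv0$ on $[0,\infty)$, and \emph{ordinary} if its zeros in $[0,\infty)$ form a set of measure zero. Under the convention $\sign0=-1$, which corresponds to (\ref{driven}), all solutions are ordinary, because $|\dot x|\ge1-p$ almost everywhere. An \emph{infinite-frequency mode}, or simply a \emph{mode}, is a nontrivial solution with infinitely many zeros on each interval $[k,k+1]$, $k=0,1,\ldots$

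Equation (\ref{eq}) is also a basic model of relay control with delay. Fridman, Fridman and Shustin \cite{FFS93,FFS00,FFS02} classified its solutions by the limiting number of zeros per delay interval. This leaves the question of whether the limit can be infinite. Shustin \cite{Sh} proved that it cannot, under additional restrictions on $g$. Akian and Bliman \cite{AB} and Nussbaum and Shustin \cite{NS} proved the same for all $g$ independent of $t$. As a consequence, every solution for the isolated neuron coincides with a cycle after a finite time \cite{AB}. For a general time-dependent input we know of neither an earlier criterion nor an earlier example of a mode.

The answer depends on the correlation of the input at a lag equal to the delay. Put
\begin{equation}\label{v}
f_k(t)\stackrel{\rm def}{=}g(t+k,0),\qquad
S_N\stackrel{\rm def}{=}\sum_{k=1}^Nf_{k-1}f_k,\qquad
v\stackrel{\rm def}{=}\lim_{N\to\infty}\frac{S_N}{N}.
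\end{equation}
The functions $S_N/N$ are $2L$-Lipschitz, and $|S_N(t+1)-S_N(t)|\le2$. So if the limit exists, it is locally uniform, and $v$ is Lipschitz and $1$-periodic. We call the input \emph{resonant} if $v$ is not constant, and \emph{nonresonant} if it is.

The paper is arranged as follows. Sections \ref{s2} and \ref{s3} contain a comparison principle and a balance relation, both valid for arbitrary sets of zeros. In Section \ref{s4} we prove (Theorem \ref{t1}) that modes, possibly sliding, exist exactly in the resonant case. This holds for every periodic input, and almost surely for every stationary ergodic one. In Section \ref{s5} we construct (Theorem \ref{t2}) an ordinary mode for each periodic input such that all level sets of $v$ have measure zero. In particular, equation (\ref{driven}) with $I=\varepsilon\sin\omega t$, $\omega>0$, $0<|\varepsilon|<\min\{1,a\}$, has a mode if and only if $\omega$ is a multiple of $\pi$. In Section \ref{s6} we bound (Theorem \ref{t3}) the time after which all zeros are isolated, assuming only that the $S_N$ are uniformly Lipschitz.

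\section{Zeros of solutions of equation (\ref{eq}) with an arbitrary continuous initial function}\label{s2}

A \emph{chain} on $[A,B]$ is a finite or infinite sequence of continuous functions $x_m,x_{m+1},\ldots$ such that, for $k>m$, the function $x_k$ is absolutely continuous and
\begin{equation}\label{chain}
\dot x_k=-\sigma_{k-1}(t)+g(t+k,x_k)\quad\mbox{almost everywhere}.
\end{equation}
Here the $\sigma_k$ are measurable, $|\sigma_k|\le1$ and $\sigma_kx_k=|x_k|$. Unless stated otherwise, $m=0$. A chain is \emph{pinned} if all its members vanish at $A$ and $B$. A solution $x$ generates the chain $x_k(t)=x(t+k)$ on any interval with $A\ge-1$. We write $\|\cdot\|$ for the maximum norm.

Two elementary facts will be used repeatedly.

\smallskip
(R) On an open interval where $x_{k-1}$ has no zeros, $x_k$ is strictly monotone. Hence a zero of $x_{k-1}$ lies strictly between any two zeros of $x_k$. Also, $x_{k-1}\not\equiv0$ implies $x_k\not\equiv0$.

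\smallskip
(C) All members of a chain after the first are $2$-Lipschitz. Suppose that inputs converge locally uniformly and corresponding chains converge uniformly, member by member. Then the limit is a chain for the limit input. To see this, take weak* limits of the $\sigma_k$.

\begin{proposition}\label{p1}
{\rm(i)} Let $K$ be the set of common zeros of an infinite chain, and let $J$ be a compact interval disjoint from $K$. Then $x_k$ has finitely many zeros in $J$ for all large $k$.

{\rm(ii)} A nontrivial solution is a mode if and only if
\begin{equation}\label{phase}
x(\alpha+k)=0,\qquad k=0,1,\ldots,
\end{equation}
for some $\alpha\in[0,1]$. Any other nontrivial solution has only isolated zeros from some time on.
\end{proposition}

\begin{proof}
By (R), the sets of accumulation points of the zeros of $x_k$ form a decreasing sequence of compact sets. Their intersection lies in $K$, so they eventually miss $J$. This proves (i).

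If (\ref{phase}) fails for all $\alpha\in[0,1]$, then (i) with $J=[0,1]$ shows that the zeros of $x$ are eventually isolated. Conversely, let (\ref{phase}) hold, and suppose that $x$ has finitely many zeros on some $[m,m+1]$. By (R), the number $n_k$ of zeros in $(\alpha+k,\alpha+k+1)$ is finite for $k\ge m$ and satisfies $n_{k+1}\le n_k-1$. This cannot continue forever. \qed
\end{proof}

Next we build special chains. Given $r,d\in\mathbb R$, take the rising trajectory of $\dot y=1+g(t,y)$ through $(r,0)$ and the descending trajectory of $\dot y=-1+g(t,y)$ through $(d,0)$. They meet at exactly one point, whose abscissa we denote by $c(r,d)$. Distinct trajectories of the same equation do not meet, so $c$ is strictly increasing in both arguments. It is also continuous.

For $r\ne d$, the two arcs joining the meeting point to the axis form the graph of a function, which we call a \emph{tent}. It is positive if $r<d$ and negative if $d<r$. Its \emph{base} is the interval with ends $r,d$, and its \emph{apex} is $c(r,d)$. A tent with a base of length $\ell$ has height between $(1-p)\ell/2$ and $\ell$. Integration of $\dot y$ over the base gives, for either sign,
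\begin{equation}\label{apex}
c(r,d)=\frac{1+\gamma}2\,r+\frac{1-\gamma}2\,d,
\end{equation}
where $\gamma$ is the mean value of $g$ along the tent. For $r=d$ we put $\gamma=g(r,0)$. Thus
\begin{equation}\label{gamma}
|\gamma|\le p,\qquad|\gamma-g(t,0)|\le2L\ell\quad\mbox{for all $t$ in the base}.
\end{equation}

The \emph{pyramid} of height $N$ over $[A,B]$ is the sequence $y_0,\ldots,y_N$ constructed downwards as follows. At level $k$ we use tents for the input $g(t+k,y)$. The function $y_N$ is the positive tent with base $[A,B]$. The function $y_{k-1}$ consists of tents whose bases are the maximal intervals of monotonicity of $y_k$. These tents are negative where $y_k$ increases and positive where it decreases. So $y_k$ consists of $N-k+1$ tents of alternating signs, and the pyramid is a pinned chain.

Pyramids play the role that step initial data play in the theory of travelling fronts; compare \cite{DGM}.

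\begin{proposition}\label{p2}
Let $A<\alpha<\beta<B$ and $0\le m\le N$. Let $x_m,\ldots,x_N$ be a pinned chain on $[\alpha,\beta]$, and let $y_0,\ldots,y_N$ be the pyramid over $[A,B]$. If $x_m$ has no zeros on an open interval of length $\delta$, then some tent of $y_m$ has a base of length at least $\delta/3$.
\end{proposition}

\begin{proof}
Call a tent of $y_k$ \emph{covered} if its base lies in $[\alpha,\beta]$ and $x_ky_k>0$ in the interior of the base. We claim that if $y_k$, $k<N$, has a covered tent, then so does $y_{k+1}$.

Let $J$ be the base of a covered tent of $y_k$. Its ends differ from $A$ and $B$, so they are the apexes of a positive and a negative tent of $y_{k+1}$. On $J$, the functions $x_{k+1}$ and $y_{k+1}$ solve the same ordinary differential equation. Hence either $x_{k+1}\ge y_{k+1}$ on all of $J$, or $x_{k+1}\le y_{k+1}$ on all of $J$.

In the first case consider the positive tent, with apex $c$ and base $J'$. We have $x_{k+1}(c)\ge y_{k+1}(c)$ and
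$$
-1\le\dot x_{k+1}-g(t+k+1,x_{k+1})\le1 .
$$
The tent attains the upper bound to the left of $c$ and the lower bound to the right. The comparison theorem for differential inequalities, applied in both directions from $c$, gives $x_{k+1}\ge y_{k+1}$ on $J'\cap[\alpha,\beta]$. Since $x_{k+1}$ vanishes at $\alpha$ and $\beta$, neither point is interior to $J'$. Thus $J'\subset[\alpha,\beta]$, and the tent is covered. In the second case the same argument applies to the negative tent. The claim follows.

The only tent of $y_N$ is not covered, so $y_m$ has no covered tents. If all bases of $y_m$ were shorter than $\delta/3$, the zero-free interval of $x_m$ would contain the interiors of two adjacent bases. One of the two tents would then be covered. \qed
\end{proof}

\section{A balance relation for equation (\ref{eq})}\label{s3}

For a chain we define
$$
U_N\stackrel{\rm def}{=}\sum_{k=1}^N\big(|x_k|+f_{k-1}x_k\big),\qquad
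\Sigma_N\stackrel{\rm def}{=}\sum_{k=1}^N\sigma_{k-1}\sigma_k .
$$
The first sum measures the amplitude:
\begin{equation}\label{U}
(1-p)\sum_{k=1}^N|x_k|\le U_N\le2\sum_{k=1}^N|x_k| .
\end{equation}
The second records the sign changes in $x_0(t),\ldots,x_N(t)$. Part (ii) below is the classical Budan--Fourier count, and is related to the discrete Lyapunov function of \cite{MP}.

\begin{proposition}\label{p3}
{\rm(i)} With $\Lambda=3L/(1-p)$, every chain satisfies
\begin{equation}\label{bal}
|\dot U_N-S_N+\Sigma_N|\le2+\Lambda U_N\quad\mbox{almost everywhere}.
\end{equation}

{\rm(ii)} If $x_m$ has $n<\infty$ zeros in an interval $J$ and $N\ge m$, then
$\Sigma_N(t')-\Sigma_N(t)\le2m+2n$ for all $t<t'$ in $J$ outside a finite set.

{\rm(iii)} For a pyramid of height $N$, the function $\Sigma_N$ is nondecreasing outside a finite set.
\end{proposition}

\begin{proof}
Almost everywhere we have $\frac{d}{dt}|x_k|=\sigma_k\dot x_k$ and $|\dot x_k-f_k+\sigma_{k-1}|\le L|x_k|$. So, with an error of at most $3L|x_k|$, the derivative of $|x_k|+f_{k-1}x_k$ equals
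$$
(\sigma_k+f_{k-1})(f_k-\sigma_{k-1})
=f_{k-1}f_k-\sigma_{k-1}\sigma_k+(\sigma_kf_k-\sigma_{k-1}f_{k-1}).
$$
The last bracket telescopes. Summing and using (\ref{U}), we obtain (i).

In (ii), all $x_k$ with $k\ge m$ have finitely many zeros in $J$, by (R). Let $k>m$. By (\ref{chain}), the product $\sigma_{k-1}\sigma_k$ equals $1$ immediately to the left of a zero of $x_k$ and $-1$ immediately to the right. Elsewhere it can jump only at a zero of $x_{k-1}$. Its jump at any interior point $t$ is therefore at most
\begin{equation}\label{jump}
2\cdot{\bf1}_{\{x_{k-1}(t)=0\}}-2\cdot{\bf1}_{\{x_k(t)=0\}} .
\end{equation}
Summation over $k=m+1,\ldots,N$ shows that these terms together increase by at most $2n$. The first $m$ terms increase by at most $2m$.

In a pyramid, the interior zeros of $y_{k-1}$ are the apexes of $y_k$. There $|y_k|$ passes from growth to decay, so $\sigma_{k-1}\sigma_k$ jumps by $+2$. Thus the jump equals (\ref{jump}) for each $k$. Since $y_N$ has no interior zeros, all jumps of $\Sigma_N$ are nonnegative. \qed
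\end{proof}

\begin{proposition}\label{p4}
Suppose that the limit $v$ exists. Consider an infinite pinned chain on $[A,B]$ with the set of common zeros $K$.

{\rm(i)} For each component $(\alpha,\beta)$ of $[A,B]\setminus K$ we have $v(\alpha)\ge v(\beta)$.

{\rm(ii)} If $v$ is constant, then $N^{-1}\sum_{k=1}^N\|x_k\|^2\to0$.
\end{proposition}

\begin{proof}
The functions $U_N/N$ are uniformly Lipschitz and vanish on $K$. Fix a component $(\alpha,\beta)$. Every subsequence has a further subsequence along which $U_N/N\to w$ uniformly and $\Sigma_N/N\to h$ weak* in $L^\infty(\alpha,\beta)$. Here $w\ge0$ and $w(\alpha)=w(\beta)=0$.

By Propositions \ref{p1}(i) and \ref{p3}(ii), $h$ has a nondecreasing representative on $(\alpha,\beta)$. By (\ref{bal}), $|\dot w-v+h|\le\Lambda w$. Hence $\dot w+bw=v-h$ for some measurable $b$ with $|b|\le\Lambda$. Putting $E(t)=\exp\int_\alpha^tb$, we get
\begin{equation}\label{Ew}
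\frac d{dt}(Ew)=E\,(v-h).
\end{equation}
If $v(\alpha)<h(\alpha+0)$, then $w$ is negative just to the right of $\alpha$. If $v(\beta)>h(\beta-0)$, then $w$ is negative just to the left of $\beta$. Both are impossible, so
$$
v(\alpha)\ge h(\alpha+0)\ge h(\beta-0)\ge v(\beta).
$$
This proves (i).

If $v$ is constant, these inequalities give $h\equiv v$, and (\ref{Ew}) gives $w\equiv0$. So $U_N/N\to0$ on each component, and hence everywhere on $[A,B]$. A $2$-Lipschitz function vanishing at $A$ and $B$ satisfies $\|x_k\|^2\le2\int_A^B|x_k|$. Now (ii) follows from (\ref{U}) and dominated convergence. \qed
\end{proof}

\section{Solutions of equation (\ref{eq}) with a periodic or stationary input}\label{s4}

With the topology of locally uniform convergence, $\mathcal G$ is a compact metrizable space. The shifts $(\theta_sg)(t,x)=g(t+s,x)$ form a continuous flow on it. A \emph{stationary ergodic input} is a Borel probability measure $\mu$ on $\mathcal G$ that is invariant and ergodic for this flow.

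\begin{theorem}\label{t1}
For a stationary ergodic input, the limit $v$ exists for almost all $g$, and one of the following holds.

{\rm(a)} Almost every $g$ is nonresonant, and for almost every $g$ all nontrivial solutions of (\ref{eq}) have only isolated zeros from some time on.

{\rm(b)} Almost every $g$ is resonant, and for almost every $g$ equation (\ref{eq}) has a mode.

If $g\in\mathcal G$ is $T$-periodic in $t$, then (\ref{eq}) has a mode if and only if $g$ is resonant. This means that $T$ is rational and $S_P$ is not constant, where $P$ is a positive integer that is a multiple of $T$.
\end{theorem}

\begin{proof}
By Birkhoff's ergodic theorem for $\theta_1$, almost surely $S_N(t)/N$ converges for all rational $t$. By equicontinuity it then converges for all $t$. Shifting $g$ shifts $v$, so resonance is an invariant event and has probability $0$ or $1$.

For $0\le N\le\infty$, let $\rho_N(g)$ be the maximum of $\|x_0\|$ over all pinned chains $(x_k)_{k\le N}$ on $[0,1]$ with $2$-Lipschitz $x_0$. Such chains exist: take $x_k=0$ and $\sigma_{k-1}=f_k$. By (C) and the Arzel\`a--Ascoli theorem, the maximum is attained, each $\rho_N$ is upper semicontinuous, and $\rho_N$ decreases to $\rho_\infty$.

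\smallskip
\emph{The nonresonant case.} For $\varepsilon>0$ consider the closed set
$$
G_\varepsilon=\{g:\ \rho_\infty(\theta_\alpha g)\ge\varepsilon\mbox{ for some }\alpha\in[0,1]\}.
$$
If $g$ has a mode, then (\ref{phase}) shows that $\theta_mg\in G_\varepsilon$ for some integer $m\ge0$ and some rational $\varepsilon>0$. In view of Proposition \ref{p1}(ii), it suffices to prove that $\mu(G_\varepsilon)=0$.

Suppose that $\mu(G_\varepsilon)>0$. By the ergodic theorem there is a nonresonant $g$ for which the set $\mathcal M=\{m\ge1:\theta_mg\in G_\varepsilon\}$ has positive density. Fix this $g$. For each $m\in\mathcal M$ it has an infinite pinned chain $x_m,x_{m+1},\ldots$ on some interval $[\alpha,\alpha+1]\subset[0,2]$, with $x_m$ being $2$-Lipschitz and $\|x_m\|\ge\varepsilon$. In particular, $x_m$ has no zeros on an open interval of length $\varepsilon$.

By Proposition \ref{p2}, the pyramid of height $N$ over $[-1,3]$ satisfies
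$$
\|y_m\|\ge(1-p)\varepsilon/6\qquad\mbox{for all }m\in\mathcal M,\ m\le N.
$$
Let $N\to\infty$ along a subsequence for which every level of the pyramid converges. The limit is an infinite pinned chain satisfying the same bound for all $m\in\mathcal M$. This contradicts Proposition \ref{p4}(ii).

\smallskip
\emph{The resonant case.} Suppose that $\rho_\infty=0$ almost surely. Then $\int\rho_N\,d\mu\to0$. For the pyramid of height $N$ over $[0,1]$ we have $\|y_k\|\le\rho_{N-k}(\theta_kg)$, and hence
$$
\frac{\|U_N\|}N\le\frac2N\sum_{k=1}^N\rho_{N-k}(\theta_kg).
$$
The right-hand side tends to zero in $L^1(\mu)$, so it tends to zero almost surely along a subsequence. Along this subsequence, (\ref{bal}) gives $\Sigma_N/N\to v$ on $(0,1)$ in the sense of distributions. By Proposition \ref{p3}(iii), $v$ is nondecreasing on $[0,1]$. Since $v(0)=v(1)$, it is constant, contrary to resonance.

Thus $\mu\{\rho_\infty>0\}>0$. By ergodicity, for almost every $g$ there is $s\le-1$ with $\rho_\infty(\theta_sg)>0$. Take an infinite pinned chain for $\theta_sg$ with $x_0\not\equiv0$, and put $x(s+k+t)=x_k(t)$ for $t\in[0,1]$. The restriction of $x$ to $[-1,\infty)$ solves (\ref{eq}). It is nontrivial by (R) and satisfies (\ref{phase}), so it is a mode.

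\smallskip
\emph{Periodic inputs.} Let $\mu$ be the distribution of $\theta_sg$, where $s$ is uniform on $[0,T]$. This measure is invariant and ergodic. If $x$ is a mode for $g$, then $x(\cdot+s)$ is a mode for $\theta_sg$ for every $s\ge0$, by (R) and Proposition \ref{p1}(ii). By periodicity, either all shifts of $g$ have modes or none has. So the almost sure alternative applies to $g$ itself. Finally, $v$ is constant for irrational $T$ by Weyl's equidistribution theorem, and $v=S_P/P$ for rational $T$. \qed
\end{proof}

\section{Infinite-frequency modes of equation (\ref{eq}) without sliding}\label{s5}

The modes of Theorem \ref{t1} may vanish on sets of positive measure, which equation (\ref{driven}) does not allow. We now remove this possibility under a nondegeneracy condition.

\begin{theorem}\label{t2}
Let $g\in\mathcal G$ have an integer period $P$ in $t$, and let every level set of $v=S_P/P$ have measure zero. Then (\ref{eq}) has a mode that is defined for all $t\in\mathbb R$, has a zero set of measure zero, and does not tend to zero as $t\to+\infty$. It solves the equation under every convention for $\sign0$.

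For any ordinary mode, all $\alpha\in[0,1]$ satisfying (\ref{phase}) lie in one level set of~$v$.
\end{theorem}

The mode will be a limit of analogues of the short cycle of \cite{PP}, with more and more zeros per delay interval. We need these zeros to be distributed evenly among the periods of the input, with an error independent of their number. For this we use hull functions, a device of Aubry--Mather theory \cite{Ma,An}.

\begin{proposition}\label{p5}
Let $g\in\mathcal G$ have an integer period $P$, and let $n\ge2/(1-p)$ be an integer. There are a number $s\in[-1,1]$ and a solution $y$ of (\ref{eq}) on $\mathbb R$, consisting of tents of alternating signs, such that for all $t$ outside a countable set:

{\rm(i)} the interval $(t-1,t)$ contains $2n$ or $2n+1$ zeros of $y$;

{\rm(ii)} the chain $y(t+k)$ satisfies $|\Sigma_N(t)-Ns|\le4$ for $N=P,2P,\ldots$
\end{proposition}

\begin{proof}
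Consider nondecreasing functions $h$ on $\mathbb R$ with $h(\vartheta+P)=h(\vartheta)+P$. Let $\langle h\rangle$ be the mean value of the periodic function $h(\vartheta)-\vartheta$, so that $\langle h(\cdot+\kappa)\rangle=\langle h\rangle+\kappa$. Let $\mathcal C$ be the set of triples $(h_0,h_1,l)$, consisting of two such functions and a number, with
$$
h_0\le h_1,\qquad\langle h_0\rangle=0,\qquad\langle h_1\rangle\le1,\qquad0\le l\le1/n .
$$
This set is nonempty and convex. By Helly's theorem it is compact in $L^1(0,P)^2\times\mathbb R$. Put
$$
\hat h_0=c(h_0,h_1)-1,\qquad\hat h_1=c\big(h_0(\cdot+l),h_1\big)-1,\qquad\kappa=-\langle\hat h_0\rangle,
$$
and define
$$
\Phi(h_0,h_1,l)=\big(\hat h_0(\cdot+\kappa),\ \hat h_1(\cdot+\kappa),\ \kappa/n\big).
$$

We check that $\Phi(\mathcal C)\subset\mathcal C$. Since $c$ is monotone and $c(r+P,d+P)=c(r,d)+P$, the functions $\hat h_0\le\hat h_1$ are of the required type. With $\eta=(1-p)/2$, formula (\ref{apex}) gives
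$$
h_0+\eta(h_1-h_0)\le\hat h_0+1\le h_1,
$$
$$
\hat h_1+1\le\max\{h_0(\cdot+l),h_1\}\le h_1+h_0(\cdot+l)-h_0 .
$$
Hence $0\le\kappa\le1$ and $\langle\hat h_1\rangle-\langle\hat h_0\rangle\le1-\eta+l\le1$, as required.

The map $\Phi$ is continuous by dominated convergence, because for monotone functions convergence in $L^1_{\rm loc}$ implies convergence almost everywhere. By Schauder's theorem it has a fixed point $(h_0,h_1,l)$, at which $\kappa=nl$. Here $l>0$. Indeed, $l=0$ would give $\hat h_0=\hat h_1$, then $h_0=h_1$, and then $\kappa=1$.

Choose $h_0,h_1$ right-continuous, so that the fixed point equations hold everywhere. The numbers $r_i=h_0(il)$, $d_i=h_1(il)$, $i\in\mathbb Z$, satisfy
\begin{equation}\label{rec}
r_{i-n}+1=c(r_i,d_i),\qquad d_{i-n}+1=c(r_{i+1},d_i).
\end{equation}
We have $r_i\le d_i$. Also, $d_i\le d_{i+1}$ and (\ref{rec}) give $d_{i-n}\le r_{i+1-n}$. So the sequence $t_{2i}=r_i$, $t_{2i+1}=d_i$ is nondecreasing.

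It is in fact strictly increasing. By (\ref{rec}) and the strict monotonicity of $c$, the equality $t_{j-2n}=t_{j-2n+1}$ implies $t_j=t_{j+2}$. Thus a run of $m\ge2$ equal terms produces a run of $m+1$ equal terms. But the lengths of runs are bounded, since $r_{i+k}\ge r_i+P$ whenever $kl\ge P$.

Let $y$ consist of the positive tents over $[r_i,d_i]$ and the negative tents over $[d_i,r_{i+1}]$. By (\ref{rec}), $y$ decreases exactly on the intervals $[r_{i-n}+1,d_{i-n}+1]$, that is, where $y(t-1)\ge0$. So $y$ solves (\ref{eq}).

Denote by $\nu(t,t')$ the number of zeros of $y$ in $(t,t')$, and exclude all $t$ of the form $t_j+k$ with $j,k\in\mathbb Z$. The interlacing $t_j<t_{j-2n}+1<t_{j+1}$ proves (i). All zeros are sign changes, so
$$
\sigma(t-1)\sigma(t)=(-1)^{\nu(t-1,t)}=4n+1-2\nu(t-1,t),
$$
and therefore $\Sigma_N(t)=(4n+1)N-2\nu(t,t+N)$.

If $N$ is a multiple of $P$, the preimage of $[t,t+N)$ under each of $h_0,h_1$ is an interval of length $N$. The number of points of $l\mathbb Z$ in such an interval differs from $N/l$ by at most $1$. Hence $|\nu(t,t+N)-2N/l|\le2$, and (ii) holds with
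\begin{equation}\label{s}
s=4n+1-4/l .
\end{equation}
Finally, $|\Sigma_N|\le N$ implies $|s|\le1$. \qed
\end{proof}

For comparison, the short cycle of the isolated neuron has this structure with $n=1$ and $g\equiv(1-a)/(1+a)$. Substituting $s=v=g^2$ into (\ref{s}) gives $l=(a+1)^2/(a^2+3a+1)$, which is the period found in \cite{PP}.

\begin{proof}[of Theorem \ref{t2}]
Let $y^{(n)}$ and $s_n$ be given by Proposition \ref{p5}. The functions $y^{(n)}$ are $2$-Lipschitz and have zeros in every closed unit interval. Passing to a subsequence, we may assume that $s_n\to s$ and that $y^{(n)}\to x$ locally uniformly. As in (C), $x$ solves (\ref{eq}) on $\mathbb R$.

Let $\Gamma$ be the set of points in every neighborhood of which the number of zeros of $y^{(n)}$ is unbounded in $n$. This set is closed, and $x=0$ on it. It is nonempty by compactness, since $y^{(n)}$ has at least $2n$ zeros in $[0,2]$. By Proposition \ref{p5}(i), the difference
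$$
\nu(t,t')-\nu(t-1,t'-1)=\nu(t'-1,t')-\nu(t-1,t)
$$
is at most $1$ in modulus for $t<t'$ outside a countable set. Hence $\Gamma+\mathbb Z=\Gamma$, and $x$ satisfies (\ref{phase}).

Let $t\notin\Gamma$. Then $t-1\notin\Gamma$, so the number of apexes of $y^{(n)}$ near $t$ is bounded. Between apexes, $y^{(n)}$ is monotone with $|\dot y^{(n)}|\ge1-p$. Therefore $x$ is piecewise strictly monotone near $t$. It follows that the zeros of $x$ outside $\Gamma$ are isolated, and so countable in number.

It remains to estimate the measure of $\Gamma$. Let $N$ be a multiple of $P$, so that $S_N=Nv$. Combine (\ref{bal}) for $y^{(n)}$ with Proposition \ref{p5}(ii), and let $n\to\infty$ with $N$ fixed. The functions $U_N$ converge uniformly on compact intervals, and their derivatives converge weak*. For the chain generated by $x$ we obtain
\begin{equation}\label{lim}
|\dot U_N-N(v-s)|\le6+\Lambda U_N\quad\mbox{almost everywhere}.
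\end{equation}
On $\Gamma$ we have $U_N=0$, and so $\dot U_N=0$ almost everywhere on $\Gamma$. Thus $|v-s|\le6/N$ almost everywhere on $\Gamma$. Letting $N\to\infty$, we see that $v=s$ almost everywhere on $\Gamma$. By hypothesis, $\Gamma$ has measure zero.

So the zero set of $x$ has measure zero, and $x$ is a mode by Proposition \ref{p1}(ii). If $x$ tended to zero, then $U_N/N\to0$ uniformly on $[0,1]$. Then (\ref{lim}) would give $v\equiv s$, which is excluded.

Finally, take any ordinary mode and two numbers $\alpha<\alpha'$ in $[0,1]$ satisfying (\ref{phase}). The chain it generates on $[\alpha,\alpha+1]$ is pinned, and its set $K$ of common zeros has measure zero. Since $v$ is Lipschitz, its increment between two points of $K$ is the sum of its increments over the intervening components of the complement of $K$. Proposition \ref{p4}(i) now gives $v(\alpha)\ge v(\alpha')\ge v(\alpha+1)=v(\alpha)$. \qed
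\end{proof}

A nonconstant analytic function has discrete level sets. So Theorems \ref{t1} and \ref{t2} have the following consequence for the neuron model itself.

\begin{corollary}\label{cor}
Let $I$ be Lipschitz, subthreshold and periodic in $t$, and let $I(t,0)$ be real analytic. Then equation (\ref{driven}), with $R(0)=1$, has a mode if and only if the corresponding $g$ is resonant.
\end{corollary}

\begin{example}
Let $I=\varepsilon\sin\omega t$, where $\omega>0$ and $0<|\varepsilon|<\min\{1,a\}$. Then $g=b_0+b_1\sin\omega t$ with $b_1\ne0$, and
$$
f_0f_1={\rm const}+2b_0b_1\cos\frac\omega2\,\sin\Big(\omega t+\frac\omega2\Big)-\frac{b_1^2}2\cos(2\omega t+\omega).
$$
Averaging over integer shifts keeps exactly the harmonics whose frequencies lie in $2\pi\mathbb Z$. Hence (\ref{driven}) has a mode if and only if $\omega$ is a multiple of $\pi$, however small $\varepsilon$ is.
\end{example}

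\begin{example}
Modes also occur in an autonomous pair of identical neurons with weak one-way diffusive coupling:
$$
\dot u_1=\lambda F(u_1(t-1))u_1,\qquad
\dot u_2=\lambda F(u_2(t-1))u_2+\varepsilon\lambda(u_1-u_2).
$$
Let $a=1$ and $0<\varepsilon<{\rm e}^{-2\lambda}$. Put the first neuron on its stable cycle $u_1={\rm e}^{\lambda x_*}$, where $x_*(t)=t$ on $[-1,1]$ and $x_*(t+2)=-x_*(t)$. For $u_2={\rm e}^{\lambda x}$ we get (\ref{eq}) with $g=\varepsilon({\rm e}^{\lambda(x_*(t)-x)}-1)$.

Redefine $g$ outside the strip $|x|\le1$ by extending it constantly in $x$. Then $g\in\mathcal G$ for suitable $p$ and $L$, the period is $P=4$, and on $[0,1]$
$$
v(t)=\tfrac14(f_0+f_2)(f_1+f_3)=\varepsilon^2(\cosh\lambda t-1)\big(\cosh\lambda(1-t)-1\big).
$$
Theorem \ref{t2} applies. The mode it constructs is $2$-Lipschitz and vanishes on a set $\alpha+\mathbb Z$. So it stays in the strip $|x|\le1$ and solves the original system. Along it, $u_2$ meets the threshold $u_2=1$ infinitely often on each interval $[k,k+1]$, $k\ge0$.
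\end{example}

\section{Duration of the infinite-frequency transient in equation (\ref{eq})}\label{s6}

In this section the input need not be periodic or stationary. We assume instead that
\begin{equation}\label{lip}
|S_N(t)-S_N(t')|\le L_1|t-t'|\qquad\mbox{for all }N,t,t'.
\end{equation}
This holds whenever $g(t,0)$ is constant, whatever the time dependence of $g$ for $x\ne0$. It holds for nonresonant inputs with a rational period, since then $S_P$ is constant. It also holds if $g(t,0)$ is a nonresonant trigonometric polynomial with arbitrary real frequencies, as one sees by summing geometric progressions.

Estimates of the time after which the zeros are isolated go back to \cite{Sh,AB}. The next theorem gives the optimal order for the whole class (\ref{lip}). Its proof is a probabilistic version of the two-point method for gradient bounds in parabolic equations, which is due to Kruzhkov; see \cite{AC}.

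\begin{theorem}\label{t3}
Let $g\in\mathcal G$ satisfy (\ref{lip}). There is $C=C(p,L,L_1)$ such that, if the initial function has no zeros on an open interval of length $\delta\in(0,1]$, then all zeros of the solution with $t\ge C\delta^{-2}$ are isolated. The exponent $2$ cannot be lowered, even for $g\equiv0$.
\end{theorem}

\begin{proof}
All constants below depend only on $p,L,L_1$. Let $t_*\ge3$ be a nonisolated zero, and write $t_*=\alpha+N+2$ with $\alpha\in(-1,0]$ and an integer $N\ge1$. By (R), $x(\alpha+k)=0$ for $0\le k\le N+2$. So $x$ generates a pinned chain $x_0,\ldots,x_N$ on $[\alpha,\alpha+2]\supset[0,1]$. By (R) again, $x_0$ has no zeros on an open subinterval of $[0,1]$ of length $\delta/2$. Proposition \ref{p2} shows that in the pyramid of height $N$ over $[-1,3]$, some base of $y_0$ has length at least $\delta/6$. It therefore suffices to prove that
\begin{equation}\label{mesh}
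\mbox{every base of $y_0$ has length at most }C_0/\sqrt N .
\end{equation}

\emph{A random walk on the zeros.} Put $z^N_j=-1$ for $j\le0$ and $z^N_j=3$ for $j\ge1$. Define $z^{k-1}_j=c(r,d)$, where $c$ corresponds to the input $g(t+k,y)$. Here $r$ is the one of $z^k_j,z^k_{j+1}$ with even lower index, and $d$ is the other. The sequence $(z^k_j)_{j\in\mathbb Z}$ lists the zeros of $y_k$ in order, with $-1$ and $3$ repeated infinitely often. Let $\gamma^k_j$ be the number $\gamma$ in formula (\ref{apex}) for $z_j^{k-1}$.

Define a Markov chain $J_0,\ldots,J_N$ on $\mathbb Z$. If $J_{k-1}=j$, then $J_k$ is the even one of $j,j+1$ with probability $(1+\gamma^k_j)/2$, and the odd one otherwise. Write
$$
M_k=z^k_{J_k},\qquad\tau_k=(-1)^{J_k},\qquad\gamma_k=\gamma^k_{J_{k-1}},\qquad
\ell_k=z^k_{J_{k-1}+1}-z^k_{J_{k-1}} .
$$
Let $\mathsf E_k$ denote conditional expectation given the past before step $k$, and let $\Delta$ denote the increment from $k-1$ to $k$. Then $\mathsf E_k\tau_k=\gamma_k$ and $1-2\Delta J=\tau_{k-1}\tau_k$. By (\ref{apex}), $M_k$ is a martingale, with
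\begin{equation}\label{var}
|\Delta M|\le\ell_k,\qquad\mathsf E_k(\Delta M)^2=(1-\gamma_k^2)\ell_k^2/4 .
\end{equation}

Consider the corrected position
$$
Y_k=k-2J_k+\tau_kf_{k+1}(M_k)-S_{k+1}(M_k).
$$
In $\Delta Y$, replace the argument $M_k$ by $M_{k-1}$. By (\ref{lip}) and (\ref{var}) the error is $O(\ell_k)$. With all functions evaluated at $M_{k-1}$, what remains is
$$
\tau_{k-1}\tau_k+\tau_kf_{k+1}-\tau_{k-1}f_k-f_kf_{k+1}=(\tau_{k-1}+f_{k+1})(\tau_k-f_k).
$$
By (\ref{gamma}) we may also replace $f_k$ by $\gamma_k$. Thus
\begin{equation}\label{Y}
\Delta Y=\xi_k+O(\ell_k),\qquad\xi_k=\big(\tau_{k-1}+f_{k+1}(M_{k-1})\big)(\tau_k-\gamma_k).
\end{equation}
Here $|\xi_k|\le4$, $\mathsf E_k\xi_k=0$ and $\mathsf E_k\xi_k^2\ge q\stackrel{\rm def}{=}(1-p)^2(1-p^2)$.

\smallskip
\emph{Two independent walks.} Fix $j$, and run independent walks $J,J'$ from $J_0=j$ and $J'_0=j+1$. Primes refer to the second walk, and $\mathsf E_k$ now refers to the past of both. Put
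$$
D_k=J'_k-J_k,\quad X_k=M'_k-M_k,\quad W_k=Y_k-Y'_k+b,\quad e_k=\ell_k+\ell'_k,
$$
where $b=2+4L_1$. Then $2D_k\le W_k\le2D_k+2b$. Since $|\Delta D|\le1$, we have $W_k\ge0$ and $0\le X_k\le4$ up to and including the first time when $D_k=0$. We consider only these times. Our goal is to bound $X_0=z^0_{j+1}-z^0_j$.

By (\ref{var}) and independence,
\begin{equation}\label{X}
\mathsf E_k\Delta(X+X^2)\ge(1-p^2)e_k^2/8 .
\end{equation}
By (\ref{Y}) and the inequality $(\zeta+\epsilon)^2\ge\zeta^2/2-\epsilon^2$, there is $C_1\ge1$ such that
$$
|\Delta W|\le C_1,\qquad\mathsf E_k\Delta W\le C_1e_k,\qquad\mathsf E_k(\Delta W)^2\ge q-C_1^2e_k^2 .
$$
Let $H\ge2C_1$ and $w=H+W_{k-1}$. Since $\ln(1+\zeta)\le\zeta-\zeta^2/4$ for $|\zeta|\le1/2$,
\begin{equation}\label{log}
\mathsf E_k\Delta\ln(H+W)\le\frac{C_1e_k}w-\frac{q-C_1^2e_k^2}{4w^2}\le C_2e_k^2-\frac q{8w^2},
\end{equation}
where $C_2=C_1^2(2/q+1/4)$ does not depend on $H$. Put $\kappa=(1-p^2)/(8C_2)$. By (\ref{X}) and (\ref{log}), the process
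$$
Z_k=X_k+X_k^2-\kappa\ln\Big(1+\frac{W_k}H\Big)-\frac{\kappa q}8\sum_{i=0}^{k-1}\frac1{(H+W_i)^2}
$$
is a submartingale until the walks meet.

Choose $H={\rm e}^{-20/\kappa}\sqrt{\kappa qN/160}$. We may assume $H\ge2C_1$, because (\ref{mesh}) is trivial for bounded $N$. Stop at the first $k$ for which
$$
D_k=0,\qquad\mbox{or}\qquad H+W_k\ge H{\rm e}^{20/\kappa},\qquad\mbox{or}\qquad k=N .
$$
At that time $X_k+X_k^2\le20$, and both subtracted terms in $Z_k$ are nonnegative. In the first case $X_k=0$. In the second case the logarithmic term is at least $20$. In the third case the last term is at least $20$, by the choice of $H$. So $Z_k\le0$ at the stopping time, and optional stopping gives $Z_0\le0$. Hence
$$
X_0\le\kappa\ln(1+W_0/H)\le\kappa(2+2b)/H,
$$
which is (\ref{mesh}).

\smallskip
\emph{Sharpness.} Let $g\equiv0$. On $[0,1]$, let $y_N$ consist of tents of alternating signs over the intervals $[2^{-i-1},2^{-i}]$, $i\ge0$, with $y_N(0)=0$. Construct $y_{N-1},\ldots,y_0$ by the same rule as in a pyramid. Apexes are now midpoints. So at each step the lengths of the bases, listed from right to left, change by the rule $\ell_i\mapsto(\ell_{i-1}+\ell_i)/2$, with $\ell_{-1}=0$. Hence $y_0$ has a base of length at least
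$$
2^{-N-1}\binom N{\lfloor N/2\rfloor}\ge\delta\stackrel{\rm def}{=}\frac1{4\sqrt N}.
$$
Put $x(k-1+t)=y_k(t)$ for $t\in[0,1]$, and continue $x$ beyond $t=N$ by the method of steps. The initial function $y_0$ has a zero-free interval of length $\delta$, while $t=N-1=\delta^{-2}/16-1$ is a nonisolated zero of $x$. \qed
\end{proof}

\section{Conclusion}

An isolated relay neuron always ends up switching finitely often on each delay interval, but a driven one need not. For Lipschitz subthreshold inputs that are periodic, and almost surely for those that are stationary and ergodic, the outcome is decided by the function $v$ from (\ref{v}). If $v$ is constant, the zeros of every nontrivial solution eventually become isolated. If it is not, there is an infinite-frequency mode, possibly with sliding. For a periodic input such that all level sets of $v$ have measure zero, a mode without sliding is obtained as a limit of analogues of the short cycle. Under condition (\ref{lip}), nonisolated zeros disappear within time $O(\delta^{-2})$.

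Two questions are not settled here. One is the existence of ordinary modes when $v$ is nonconstant but has a level set of positive measure, or when a resonant input is not periodic. The other is the rate at which the zeros of a mode accumulate at the points (\ref{phase}).

\end{document}
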